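# Rhythm and criticality in routing by weakly modulated avalanche networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention can select a signal by making the population that carries it fire in larger avalanches. We ask what this requires when neither synaptic weights nor firing rates may change. We study Eurich–Herrmann–Ernst networks of $N$ excitatory neurons whose incoming and outgoing weights all sum to $\alpha<1$, in the limit of small input pulses. A receiver accepts only avalanches of size at least $\theta$. We allow arbitrary feedback, by currents or by kicks, on the slow time scale of the input noise, and measure its cost by power or information per neuron.

In large networks with individually weak synapses, a modulation of bounded cost cannot change the avalanche size distribution without creating a rhythm. In well-mixed networks, we obtain the transmitted fraction $\gamma$ of spikes as an explicit functional of this rhythm, and the exact trade-off between $\gamma$ and cost. For every wiring with these weight sums, the cost is at least $\pi^2\gamma(1-\alpha)^2$, up to a term that vanishes for large $\theta$. Well-mixed networks attain this order near criticality. In the successive limits $N\to\infty$, $\theta\to\infty$, $\alpha\to1$, their cost curve has a closed form. In the same regime, a control population that reads the membrane potentials and acts at fixed intervals needs on the order of $N(1-\alpha)^2$ neurons, and this many suffice.

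## I. Introduction

A neuron in a higher visual area receives converging input about several objects, yet it can follow the attended one and largely ignore the others [1]. This selection is too fast for synaptic plasticity, and the rates of the sending populations change much less than their influence does. Their synchrony is therefore a natural candidate for the variable that attention controls.

Two versions of this idea have been studied. Communication through coherence relies on oscillations and their relative phases [2]. In the alternative, attention enlarges the sender's avalanches, to which the receiver responds preferentially [3]. Schünemann and Ernst [4] made the second version exactly solvable, using the Eurich–Herrmann–Ernst model [5] and its extension to general wirings [6]. They let attention release a small, critical control population. They also observed that oscillations occur in their network but play no part in its routing measures.

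That control population, however, is itself driven by the stimulus. It evokes additional avalanches and raises the rate by 30%. The avalanches caused by the direct input keep their statistics, because the uniform distribution of network states remains invariant [6].

The question behind the proposal thus remains open. Can attention change how a population groups the spikes it would have fired anyway? If so, does this need an oscillation, does it need criticality, and how small can the control population be? An answer requires avalanche statistics away from the uniform distribution, where the exact theory of [6] does not apply.

Here we answer these questions for weak modulations, defined in Section II B. They range from a small leak to a controller that knows every membrane potential.

We build on several known ideas. The periodic orbits of non-leaky networks and their relation to spanning forests go back to [7–9]. The principle that maintaining a distribution costs its Fisher information, or its passive entropy production, is established in various forms [10–13], and Proposition 1 only adapts it to this model. Deriving local equilibrium from such a bound is the strategy of hydrodynamic limits [14]. Mixtures of branching laws and running maxima describe bursts in fiber bundles and parking problems with independent data [15, 16]. The contribution of this paper is Theorems 1–5, which treat controlled, dependent states on general wirings.

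## II. Results

### A. Neural populations

A population consists of $N$ neurons with potentials $u_i<1$, initially in $[0,1)$. Its coupling matrix $W=(w_{ij})$ is nonnegative. **Throughout, every row and every column of $W$ sums to the same $\alpha\in(0,1)$.** We call $\varepsilon=1-\alpha$ the distance to criticality.

In each step, a uniformly chosen neuron receives a pulse of size $u_0$. Then, as long as some $u_j\ge1$, neuron $j$ fires and $u$ is replaced by $u-(I-W)e_j$. The spikes of one step form an avalanche.

The stimulus determines how many pulses arrive per second. We use the pulses as our clock and give each step the duration $\Delta t=u_0^2/(2N)$. Per unit time, a neuron then receives the mean input $\lambda=2/u_0$ and fires at rate $\lambda/\varepsilon$, while the input fluctuations are of order one. For small $u_0$, firing is fast and noise is slow.

### B. Routing network and attentional modulation

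As in [4], the receiver accepts only avalanches of size at least $\theta\ge2$. The *gain* $\gamma$ of a sender is the expected number of accepted spikes up to time $T$, divided by $N\lambda T/\varepsilon$. It is the normalized version of the tail rate used in [4] to express selectivity.

A *weak modulation* is one of the following.

- **Currents.** In each step, a vector $b\,\Delta t$ is added to $u$ together with the pulse. The cost is the time average of $\mathbb E|b|^2/N$.
- **Kicks.** For some fixed $h>0$, uniformly bounded vectors are added at the times $h,2h,\dots$. The cost is the mutual information between each kick and the state just before it (Section II C), in nats per neuron and unit time.

Currents and kicks may depend on $u_0$, on the entire past and on independent randomness, but not on pulses yet to be drawn. For example, a leak $b=-gu$ is a current of cost at most $g^2$.

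Gain and cost are evaluated by letting first $u_0\to0$ and then $T\to\infty$, along subsequences where necessary. Limits in $N$ are taken afterwards. At finite cost, the modulation is of order one while the drive is of order $\lambda$, so its relative effect on every firing rate vanishes. We write $\Gamma_W(K)$ for the supremum of the gains attainable at cost at most $K$.

### C. Analytical treatment of the dynamics

The *state* of the network is the class of $u$ in the flat torus

$$\mathbb X=\mathbb R^N/(\Lambda+\mathbb R\mathbf 1),\qquad \Lambda=(I-W)\mathbb Z^N .$$

Neither spikes nor input common to all neurons change it. Under a noiseless common drive $s\mathbf 1$, the network settles into a *cycle* of period $\varepsilon$ in $s$, in which neuron $i$ fires once, at a time $\tau_i$. The state determines the cycle up to a shift. Let $G$ be the fraction of neurons that fire in avalanches of size at least $\theta$ in this cycle.

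Densities on a torus are taken relative to the uniform distribution, and $\mathcal I(\rho)=\int|\nabla\rho|^2/\rho$ denotes the Fisher information.

**Proposition 1.** *Under a weak modulation of cost $K$, every limit $\rho$ of the time-averaged law of the state satisfies $\mathcal I(\rho)\le NK$, and the gain equals $\int G\rho$. Using either currents or kicks,*

$$\Gamma_W(K)=\sup\Big\{\int G\rho:\ \mathcal I(\rho)\le NK\Big\}.\tag{1}$$

In particular, kicks that are independent of the state cannot change the gain. Our task is to solve the high-dimensional problem (1).

### D. Effect of the distance to criticality

The first result holds for all network sizes and all wirings with our weight sums.

**Theorem 1.** *Every weak modulation with gain $\gamma$ and cost $K$ satisfies*

$$\gamma\,\varepsilon^2\le \frac{K}{\pi^2}+\frac2\theta\log\frac{e\theta}{\alpha}.\tag{2}$$

For a receiver with a high threshold, no choice of topology makes routing cheap in a network far from criticality.

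### E. No change of gain without a rhythm

Individual neurons fire almost periodically for small $u_0$. By a *rhythm* we mean more: the summed activity of a typical neuron's synaptic partners oscillates. The power of its $k$-th harmonic is

$$R_k^2=\frac{|W\zeta_k|^2+|W^{\mathsf T}\zeta_k|^2}{N},\qquad \zeta_k=\big(e^{2\pi \mathrm i k\tau_j/\varepsilon}\big)_{j\le N}.$$

A sequence of modulated networks is *arrhythmic* if $\int R_k^2\rho\to0$ as $N\to\infty$ for every $k\ge1$. Define

$$A_\theta(a)=\sum_{k=1}^{\theta-1}\frac{(kae^{-a})^k}{k!},\qquad \gamma_0=1-\frac{\varepsilon}{\alpha}A_\theta(\alpha).$$

The total size of a Poisson($a$) branching process has the Borel law $e^{-ak}(ak)^{k-1}/k!$. Its mean gives $A_\infty(a)=a/(1-a)$ for $a<1$. Hence $\gamma_0\to0$ as $\theta\to\infty$.

**Theorem 2.** *Fix $\alpha$ and $\theta$, and let $N\to\infty$ with $\max w_{ij}\to0$. If a sequence of weak modulations has bounded cost and is arrhythmic, its gain tends to $\gamma_0$. The unmodulated networks are arrhythmic.*

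Since $\theta$ is arbitrary, an arrhythmic modulation leaves the share of spikes in avalanches of every fixed size unchanged.

### F. Exact gain in well-mixed networks

We call a sequence of networks *well mixed* if $\|W-\alpha\mathbf 1\mathbf 1^{\mathsf T}/N\|\to0$ in operator norm. This includes the all-to-all populations of [4], and regular graphs whose nontrivial singular values are negligible compared with the degree.

The *phases* of the neurons are the coordinates of $y=-(I-W)^{-1}u$ modulo 1. The state fixes them up to a common rotation, which we choose uniformly at random. For a continuous probability density $p$ on the circle, put

$$H(y)=\int_0^y(1-\alpha p),\qquad \bar H(y)=\max_{y'\le y}H(y'),\qquad J=\{H=\bar H,\ \alpha p<1\},$$

and

$$g_\theta(p)=1-\frac1\alpha\int_J A_\theta(\alpha p)\,(1-\alpha p)\,dy ,\tag{3}$$

where the integral runs over one period. The arcs on which $H<\bar H$ correspond to macroscopic volleys, which recur once per cycle.

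**Theorem 3.** *Fix $\alpha$, $\theta$ and $K$, and consider well-mixed networks with weak modulations of cost at most $K$.*

*(a) Every subsequence has a further subsequence along which the empirical distribution of the phases converges in law to a random continuous density $p$. It satisfies $\mathbb E\,\mathcal I(p)\le K$, and the gain converges to $\mathbb E\,g_\theta(p)$.*

*(b) Every limit of the gain is at least $\gamma_0$. The gain tends to $\gamma_0$ if and only if the sequence is arrhythmic.*

*(c) The optimal trade-off does not depend on the wiring:*

$$\lim_{N\to\infty}\Gamma_W(K)=\Gamma_{\alpha,\theta}(K):=\sup\{\mathbb E\,g_\theta(p):\ \mathbb E\,\mathcal I(p)\le K\}.$$

In these networks every rhythm raises the gain, and no weak modulation of bounded cost can push a distractor below its baseline.

### G. Optimal routing near criticality

For a high threshold and a nearly critical sender, the remaining optimization can be solved explicitly. Let

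$$c(\gamma)=\frac{3(4-3\gamma)}{(1-\gamma)^3},\qquad \gamma_*=\frac{8-2\sqrt7}{9}\approx0.301,\qquad \kappa_*=\frac{c(\gamma_*)}{\gamma_*}\approx90.4 .$$

**Theorem 4.** *For $0\le\gamma<1$, put $\kappa(\gamma)=\kappa_*\gamma$ if $\gamma\le\gamma_*$, and $\kappa(\gamma)=c(\gamma)$ otherwise. Then*

$$\lim_{\alpha\to1}\ \lim_{\theta\to\infty}\ \Gamma_{\alpha,\theta}\big(\kappa(\gamma)\,\varepsilon^2\big)=\gamma .$$

*For $\gamma\ge\gamma_*$, the limit is attained by densities with one volley per cycle, containing a fraction $\gamma$ of the neurons. For $\gamma<\gamma_*$, it is attained by using the density for $\gamma_*$ with probability $\gamma/\gamma_*$ and the uniform density otherwise.*

The order $\varepsilon^2$ in Theorem 1 is therefore sharp.

### H. Size of the control population

A *control population* of size $m$ consists of $m$ neurons with fixed outgoing weight vectors. At each time $h,2h,\dots$ a subset of them fires, and the kick is the sum of their weight vectors.

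**Theorem 5.** *(a) For every $W$ with our weight sums, a control population that achieves gain $\gamma$ has size*

$$m\ge\frac{\pi^2h}{\log2}\Big(\gamma\varepsilon^2-\frac2\theta\log\frac{e\theta}\alpha\Big)N .$$

*(b) For $h>0$ and $\gamma<1$ there are $C,\varepsilon_0>0$ with the following property. For $\varepsilon<\varepsilon_0$, every $\theta$, every well-mixed sequence and all large $N$, gain at least $\gamma$ is achieved by at most $C\varepsilon^2N$ excitatory control neurons with access to the phases.*

The construction uses pairs of threshold units, each of which reads and perturbs the phases along one fixed random direction. They do not receive the stimulus.

## III. Discussion

Spontaneous synchronization can gate a signal almost completely with fixed weights and asymptotically equal rates. In the regime of Theorem 5(b) and at high threshold, an unmodulated sender transmits almost none of its spikes, while a modulated one transmits almost all of them. The control population can be a vanishing fraction of the sender only as the sender approaches criticality.

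The results also delimit the conclusion of [4] that oscillations are dispensable. They do not contradict it, since the mechanism of [4] changes the rate and is not weak. For weak modulations and weak synapses, however, avalanches can be enlarged only by means of a rhythm. This includes the synchronizing effect of a small leak [17]. The rhythm is needed only in the sender, and no phase relation with the receiver is involved.

The analysis suggests two signatures. First, let $r$ be the momentary population rate of a well-mixed network, in spikes per neuron and unit of drive. Lemma 3 shows that the small avalanches then follow the Borel law with parameter $\alpha r/(1+\alpha r)$, so the waveform predicts the size distribution. Second, in the regime of Theorem 4, an optimal way to obtain a low gain is to alternate asynchronous activity with a rhythm whose volleys recruit about 30% of the neurons. This resembles routing by transient synchrony [18], although we do not determine the duration of the episodes.

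Several restrictions matter. We let $u_0\to0$ before $N\to\infty$, and Theorems 2, 3 and 5(b) keep $\alpha$ fixed as $N$ grows. Equal weight sums exclude hubs. Leak or inhibition comparable to the drive is not weak. Finally, the gain is a long-time average, and we make no claim about its dependence on signal frequency.

## IV. Methods

### A. Standard inequalities

We identify densities on $\mathbb X$ with densities on $\mathbb R^N/\Lambda$ that are invariant along $\mathbf 1$. Write $\mathbb E_0$ for the uniform expectation, $\operatorname{Ent}\rho=\int\rho\log\rho$, $P_t=e^{t\Delta}$, and $M=(I-W)^{-1}\ge0$. We use the following facts.

**(T1)** On a flat torus of dimension at most $N$,

$$\mathcal I(\rho)=\sup_\varphi\int(-2\Delta\varphi-|\nabla\varphi|^2)\,d\rho=\sup_V\int(-2\operatorname{div}V-|V|^2)\,d\rho,$$

over smooth functions and vector fields [10]. Thus $\mathcal I$ is convex and weakly lower semicontinuous. Moreover, $\mathcal I(P_t\rho)\le\min\{\mathcal I(\rho),N/(2t)\}$ and $\frac d{dt}\operatorname{Ent}P_t\rho=-\mathcal I(P_t\rho)$.

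**(T2)** On $\mathbb R^N/\mathbb Z^N$ one has $\operatorname{Ent}\le\mathcal I/(8\pi^2)$, by [19] and tensorization. Since $\|I-W\|\le2$, it follows that $\operatorname{Ent}\le\mathcal I/(2\pi^2)$ on $\mathbb R^N/\Lambda$.

**(T3)** If $u\sim\rho$ and $u'\sim\rho'$ are coupled on a flat torus, the HWI inequality [20] gives

$$\operatorname{Ent}\rho-\operatorname{Ent}\rho'\le\big(\mathcal I(\rho)\,\mathbb E|u-u'|^2\big)^{1/2}.$$

**(T4)** For probability measures $\mu,\pi$ one has $\mathbb E_\mu f\le \mathrm{KL}(\mu|\pi)+\log\mathbb E_\pi e^f$. Suppose $\pi$ is a product of at most $N$ factors and each coordinate changes $f$ by at most $C/N$. The bounded differences inequality [21] then gives

$$|\mathbb E_\mu f-\mathbb E_\pi f|\le C\sqrt{\mathrm{KL}(\mu|\pi)/(2N)}.$$

### B. Cycles and spanning forests

For $z\in\mathbb R^N$, consider the vectors $n\in\mathbb Z^N$ with $z-(I-W)n<\mathbf 1$. This set is nonempty, closed under coordinatewise minima and bounded below by $M(z-\mathbf 1)$. Let $\nu(z)$ be its least element. The map $\nu$ is nondecreasing, and $\nu(z+(I-W)k)=\nu(z)+k$ for $k\in\mathbb Z^N$. In particular, $\nu(z+\varepsilon\mathbf 1)=\nu(z)+\mathbf 1$.

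Hence $\mathcal D=\{\nu=0\}$ is a fundamental domain of $\Lambda$, of volume $\det(I-W)$. It lies in $[0,1)^N$, because if $z_i<0$ then $-e_i$ would also be admissible.

Let $z(t)$ be $u(0)$ plus all external input and modulation up to time $t$. Let $\bar z(t)$ be its coordinatewise running maximum, and $n(t)$ the vector of spike counts. As soon as $\nu(\bar z(t))\ge0$,

$$\nu(z(t))\le n(t)\le\nu(\bar z(t)).\tag{4}$$

The first inequality is minimality. For the second, as long as the counts are at most $\nu(\bar z(t))$, a neuron that has reached its bound stays below threshold.

Under a common drive, the counts therefore eventually equal $\nu(u+s\mathbf 1)$. This is the cycle. For $u\in\mathcal D$, the time $\tau_i\in(0,\varepsilon]$ is where its $i$-th coordinate jumps from 0 to 1.

Call $u$ *generic* if each avalanche of its cycle starts from a single neuron, the *root*, and no other neuron has potential exactly 1 during that avalanche. This excludes only countably many hyperplanes. Let the neurons fire in the order in which they reach threshold, breaking ties by index. The *parent* $\pi(i)$ is the neuron whose spike lifts $i$ over threshold. The avalanches are the trees of the resulting rooted forest. The next lemma is a form of the burning bijection [6, 7, 9].

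**Lemma 1.** *Almost every $u\in\mathcal D$ is determined by its forest, the root times and one number $U_i\in(0,1)$ for each non-root. Under $\mathbb E_0$, a forest has probability proportional to $\varepsilon^{\#\mathrm{roots}}\prod w_{i\pi(i)}$. Given the forest, the root times and the $U_i$ are independent and uniform.*

*Proof.* The forest and the root times determine the order $\prec$ of all spikes. The threshold conditions read

$$1-u_i=\begin{cases}\tau_i+\sum_{j\prec i}w_{ij}, & i\text{ a root},\\[2pt] \tau_i+\sum_{j\prec\pi(i)}w_{ij}+U_iw_{i\pi(i)}, &\text{otherwise}.\end{cases}\tag{5}$$

For a fixed forest this map is piecewise affine with Jacobian $\prod w_{i\pi(i)}$. The states with that forest thus have volume at most $\varepsilon^{\#\mathrm{roots}}\prod w_{i\pi(i)}$. By the matrix-tree theorem, these weights sum to $\det(I-W)=\operatorname{vol}\mathcal D$. All the bounds are therefore equalities, and almost all parameter values occur. ∎

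### C. Proof of Proposition 1

Let $X(t)$ denote the state.

**Cost of currents.** For smooth $\varphi$ on $\mathbb X$, the expected change of $\varphi(X)$ in one step, given the past and $b$, is

$$\Delta t\,(\Delta\varphi+b\cdot\nabla\varphi)+O\big(u_0^3+u_0\Delta t|b|+\Delta t^2|b|^2\big).$$

The time average of $\mathbb E(\Delta\varphi+b\cdot\nabla\varphi)$ therefore tends to zero. Since $2b\cdot\nabla\varphi-|\nabla\varphi|^2\le|b|^2$, (T1) gives $\mathcal I(\rho)\le NK$.

**Cost of kicks.** For fixed $T$, pass to a weak limit as $u_0\to0$. Mutual information is lower semicontinuous, and between kicks the limiting state diffuses with generator $\Delta$.

Conditionally on its value, a kick is a translation. By convexity, it therefore raises $\operatorname{Ent}$ by at most its mutual information with the state, as in [11]. Between kicks, $\operatorname{Ent}$ falls at rate $\mathcal I$, and just before the first kick it is at most a constant $C_h$. Thus $\int_h^T\mathcal I(\operatorname{law}X(t))\,dt$ is at most $C_h$ plus the total information used. Convexity and lower semicontinuity give $\mathcal I(\rho)\le NK$.

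**Gain.** Let $x\in\mathbb R^N$ have a generic cycle. Suppose that, over a stretch of time, $z$ and $\bar z$ both stay within $\eta$ of $x+s\mathbf 1$, where $s$ grows at rate $\lambda$. By (4), the counts lie between $\nu(x+(s-\eta)\mathbf 1)$ and $\nu(x+(s+\eta)\mathbf 1)$.

For small $\eta$ and $u_0$, spikes can then occur only near an avalanche of the cycle, and only among its neurons. At equal counts, the potentials differ by $O(\eta)$ from those in the cycle. By genericity, only the root can fire first, and it triggers the whole avalanche in the same step. The true avalanches are thus those of the cycle.

This conclusion holds on a neighborhood of each generic state. The union $\mathcal O$ of these neighborhoods has full measure, and $G$ is locally constant on it.

Between kicks, $\xi(t)=z(t)-\lambda t\mathbf 1$ is tight with continuous limits, by Donsker's theorem and the bound on $\mathbb E\int|b|^2$. Also, $\sup_{t\le T}|\xi|$ is bounded in $L^2$. At any fixed $t>0$ that is not a kick time, the supposition above therefore holds with $x=z(t)$ over $k$ cycles, with probability tending to one.

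If $X(t)$ lies in a fixed compact subset of $\mathcal O$, these cycles transmit $kNG(X(t))+O(N)$ spikes. In any case, by (4), they contain at most $kN+C_W(1+\sup|\xi|)$ spikes. Average over $t$, and let $u_0\to0$, $k\to\infty$ and $T\to\infty$ in this order. Since $\rho$ has a density, $\rho(\mathcal O)=1$, and the gain is $\int G\rho$.

**Attainment.** By heat smoothing, it suffices to treat smooth positive $\rho$. The current $b=\nabla\log\rho(X)$ has the unique stationary law $\rho$ in the limit, and its cost is $\mathcal I(\rho)/N$.

For kicks, let $q_h$ be the heat kernel. Move the state from $x$ to a point $x'$ drawn with density $\rho(x')q_h(x'-x)/P_h\rho(x)$. The limiting post-kick chain has a positive continuous kernel and stationary law $\rho$. Comparing the conditional law of the kick with $q_h$ bounds the information per kick by

$$\mathbb E\log\frac{\rho(x')}{P_h\rho(x)}\ \longrightarrow\ \operatorname{Ent}\rho-\operatorname{Ent}P_h\rho\le h\,\mathcal I(\rho).$$

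The gain $h^{-1}\int_0^h\int G\,P_t\rho\,dt$ tends to $\int G\rho$ as $h\to0$. ∎

### D. Proof of Theorem 1

The following moment recursion is in the spirit of tree-graph inequalities [22].

**Lemma 2.** *Under $\mathbb E_0$, condition all neurons of a set $\mathcal R$ to be roots, and let $S$ be the total size of their trees. Then $\mathbb E\,e^{t_*S}\le\alpha^{-|\mathcal R|}$, where $t_*=\alpha-1-\log\alpha\ge\varepsilon^2/2$.*

*Proof.* Wilson's algorithm [23] generates the conditioned forest as follows. Begin with $\mathcal R$. From any neuron, run a walk that steps from $i$ to $j$ with probability $w_{ij}$ and is killed with probability $\varepsilon$. Stop when it is killed or meets the present forest, add its loop erasure, and repeat. The order of the starting points is arbitrary.

Suppose $r$ neurons are presently attached to $\mathcal R$. The columns of $W^\ell$ sum to $\alpha^\ell$. Hence the probabilities that the walk from $i$ first meets these neurons at step $\ell\ge0$ sum over $i$ to at most $r\alpha^\ell$. Such a walk attaches at most $\ell$ new neurons.

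Write $S^k=\sum_i\mathbb 1\{i\text{ attached}\}S^{k-1}$. By induction, the conditional $k$-th moment of $S$ is at most the nondecreasing function $f_k(r)$ defined by

$$f_0=1,\qquad f_k(r)=r\sum_{\ell\ge0}\alpha^\ell f_{k-1}(r+\ell).$$

Define $\phi(t)\in[0,-\log\alpha]$ for $0\le t\le t_*$ by $t=\phi-\alpha(e^\phi-1)$. For $t<t_*$ we have $\phi'=\sum_\ell\alpha^\ell e^{\ell\phi}$, so

$$e^{r\phi(t)}=1+\int_0^t r\sum_\ell\alpha^\ell e^{(r+\ell)\phi(t')}\,dt' .$$

Iterating and dropping the nonnegative remainder gives $\sum_k f_k(r)t^k/k!\le e^{r\phi(t)}$. Finally, $\phi(t_*)=-\log\alpha$. ∎

There are at most $N/\theta$ trees of size at least $\theta$. Summing over their possible root sets,

$$\mathbb E_0e^{t_*NG}\le\sum_{k\le N/\theta}\binom Nk\alpha^{-k}\le\Big(\frac{e\theta}\alpha\Big)^{N/\theta}.$$

By (T4), (T2) and Proposition 1, $t_*\gamma\le K/(2\pi^2)+\theta^{-1}\log(e\theta/\alpha)$. This implies (2). ∎

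### E. Local equilibrium and proof of Theorem 2

Cut $(0,\varepsilon]$ into $L\ge2$ intervals of length $\delta=\varepsilon/L$. A *bin* $B$ is the set of neurons that fire in one interval. Put

$$\mu_B=\frac{|B|}N,\qquad a_B=\frac{\alpha\mu_B}{\delta+\alpha\mu_B}.$$

**Lemma 3.** *Let $\max w_{ij}\to0$ and $\mathcal I(\rho_N)\le KN$. Suppose that for each bin, in probability under $\rho_N$,*

$$|W\mathbf 1_B-\alpha\mu_B\mathbf 1|+|W^{\mathsf T}\mathbf 1_B-\alpha\mu_B\mathbf 1|=o(\sqrt N).\tag{6}$$

*Then, with $C$ depending only on $\alpha,\theta,K$,*

$$\limsup_{N\to\infty}\Big|\mathbb E_{\rho_N}\Big[1-G-\frac\delta\alpha\sum_BA_\theta(a_B)\Big]\Big|\le\frac C{\log L}.$$

*Proof.* Call a bin *heavy* if $\mu_B>L^{-1/2}$, and *light* otherwise. There are at most $\sqrt L$ heavy bins.

*Step 1: heavy bins are negligible.* Let $Z$ count the roots in heavy bins. Under $\mathbb E_0$ and given the forest, the roots choose their intervals independently and uniformly. A sum over the possible sets of heavy intervals gives $\mathbb E_0L^{Z/2}\le2^L2^N$. By (T4) and (T2), $\mathbb E_{\rho_N}Z\le CN/\log L$ for large $N$.

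The small trees in heavy bins contain at most $\theta Z$ neurons. Heavy bins also contribute only $O(L^{-1/2})$ to $\delta\sum_BA_\theta(a_B)$. It remains to study the fraction $\Psi$ of neurons that lie in light bins and in trees of size less than $\theta$.

*Step 2: light bins are close to equilibrium.* Let $\mathcal F$ record all bins, together with the forest, root times and $U_i$ inside the heavy bins. Draw $u\sim\rho_N$. Then draw $u'$ from the uniform distribution conditioned to have the same $\mathcal F$. The density of $u'$ is $\rho'=\mathbb E_0[\rho_N|\mathcal F]$.

By (5), $u_i=u'_i$ in heavy bins, and $|u_i-u_i'|\le\delta+(W\mathbf 1_B)_i$ in a light bin $B$. With (6), this gives $\mathbb E|u-u'|^2\le N(1/L+o(1))$. By (T3),

$$\operatorname{Ent}\rho_N-\operatorname{Ent}\rho'\le N\big(\sqrt{K/L}+o(1)\big).\tag{7}$$

The left side is the mean relative entropy of the conditional law under $\rho_N$, given $\mathcal F$, with respect to the conditional uniform law.

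*Step 3: parents can be chosen independently.* By Lemma 1, under $\mathbb E_0$ and given $\mathcal F$, the forests in the light bins are independent, with weights $\delta^{\#\mathrm{roots}}\prod w_{i\pi(i)}$.

Put $d_i=\delta+(W\mathbf 1_B)_i$ for $i\in B$. Let each such $i$ independently become a root with probability $\delta/d_i$, or choose the parent $j\in B$ with probability $Q_{ij}=w_{ij}/d_i$. The forest law is this product law conditioned on having no cycles, an event of probability $\det(I-Q)$. The rows of $Q$ sum to at most $q=\alpha/(\alpha+\delta)<1$, so

$$-\log\det(I-Q)=\sum_{k\ge1}\frac{\operatorname{tr}Q^k}k\le\frac{|B|\max w_{ij}}{\delta(1-q)}=o(N).$$

Hence the right side of (7) also bounds the mean relative entropy of the light forest with respect to the product law.

Extend $\Psi$ to all parent choices by counting the neurons in rooted tree components of size less than $\theta$. One choice changes $\Psi$ by at most $2\theta/N$. By (T4), passing to the product law changes its expectation by at most $2\theta(K/L)^{1/4}+o(1)$.

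*Step 4: the product law is locally a branching process.* We have $d_i\ge\delta$, and the rows of $W$ sum to $\alpha$. Thus (6) implies that, for all but $o(N)$ neurons $j\in B$,

$$\delta/d_j=1-a_B+o(1),\qquad\sum_{i\in B}Q_{ij}=a_B+o(1).$$

Explore the descendants of a root until the tree is complete or has $\theta$ members. Since $\max Q_{ij}\to0$, each non-exceptional neuron has an asymptotically Poisson($a_B$) number of children, given the earlier exploration. Only $o(N)$ trees contain an exceptional neuron. The Borel law shows that bin $B$ contributes

$$\mu_B(1-a_B)\sum_{k<\theta}k\,\frac{e^{-a_Bk}(a_Bk)^{k-1}}{k!}+o(1)=\frac\delta\alpha A_\theta(a_B)+o(1)$$

to the expectation of $\Psi$. ∎

*Proof of Theorem 2.* Let $f$ be an $\varepsilon$-periodic trigonometric polynomial with mean $\bar f$. In an arrhythmic sequence, $Wf(\tau)$ and $W^{\mathsf T}f(\tau)$ are within $o(\sqrt N)$ of $\alpha\bar f\mathbf 1$ in probability. Since $W\ge0$, approximation from above and below extends this to indicators of intervals.

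Averaging over coordinates gives $\mu_B\to1/L$. Hence (6) holds and $a_B\to\alpha$. Lemma 3, with $L\to\infty$, gives the limit $\gamma_0$.

Without modulation, $\rho$ is uniform and distinct trees have independent uniform times. Therefore

$$\mathbb E_0R_k^2\le\frac{2\alpha\max w_{ij}}N\ \mathbb E_0\sum_{\text{trees}}|\text{tree}|^2.$$

The last expectation is $O(N)$ by Lemma 2, so $\mathbb E_0R_k^2\to0$. ∎

### F. Proof of Theorem 3

Well-mixed networks satisfy $\max w_{ij}\to0$ and (6). Moreover, $M=I+o(1)$ on $\mathbf 1^\perp$. Passing from $u$ to the phases $y$ thus changes $\mathcal I(\rho_N)$ only by a factor $1+o(1)$.

**The limiting density.** Along a subsequence, the empirical phase distribution $p_N$ converges in law to a random measure $p$. For smooth periodic functions $\psi_1,\dots,\psi_k$ and $\beta>0$, put

$$D_l(p)=\int(-2\psi_l'-\psi_l^2)\,dp,\qquad\chi_l=\frac{e^{\beta D_l}}{\sum_je^{\beta D_j}}.$$

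Apply (T1) to the vector field $V_i=\sum_l\chi_l(p_N)\psi_l(y_i)$. The derivatives of the $\chi_l$ contribute $O(1)$ to $\operatorname{div}V$, and $V_i^2\le\sum_l\chi_l\psi_l(y_i)^2$. It follows that $\mathbb E\sum_l\chi_l(p)D_l(p)\le K$.

Let $\beta\to\infty$, and let the $\psi_l$ exhaust a dense family. This gives $\mathbb E\,\mathcal I(p)\le K$. In particular, $p$ has a continuous density, with

$$\|p-1\|_\infty\le\int|p'|\le\sqrt{\mathcal I(p)}.\tag{8}$$

By Skorokhod's representation, we may assume $p_N\to p$ almost surely.

**The waveform.** Let $F(Y)=\int_0^1(y+\lfloor Y-y\rfloor)\,p(y)\,dy$, so that $F'=p$. We take $H(Y)=Y-\alpha F(Y)$, which changes only an irrelevant additive constant.

For $u\in\mathcal D$, the vector $y=-Mu$ has bounded coordinates. At any stage of the cycle with $|s|\le\varepsilon$ and counts $n$, the potentials are

$$s\mathbf 1-(I-W)(y+n)=Y\mathbf 1-y-n+e,\qquad Y=s+\frac\alpha N\sum_i(y_i+n_i),$$

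where $|e|=o(\sqrt N)$ uniformly. The potentials are always nonnegative, and they are below 1 between avalanches. Thus $n_i\le\lfloor Y-y_i+e_i\rfloor$, with equality between avalanches. Averaging over $i$ and using the continuity of $F$ gives

$$H(Y)\le s+o(1),\qquad\text{with }H(Y)=s+o(1)\text{ between avalanches}.$$

During each period, $Y$ increases by 1, with jumps of size $\alpha/N$ at single spikes. Consequently $\bar H(Y(s))=s+o(1)$ for $0\le s\le\varepsilon$.

Outside a countable set of $s$, the equation $\bar H(Y)=s$ has a unique solution $Y_p(s)$. At this point $H=\bar H$, and $Y(s)\to Y_p(s)$. The endpoints of our $L$ intervals almost surely avoid the countable set, because the law of $p$ is rotation invariant and a rotation by $\omega$ shifts the levels of $H$ by $\varepsilon\omega$.

Across one interval, $Y$ increases by $\delta+\alpha\mu_B$. Hence $a_B$ converges to the mean of $\alpha p$ over $[Y_p(s),Y_p(s+\delta)]$. Apply Lemma 3 and let $L\to\infty$. By bounded convergence, the gain tends to

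$$1-\frac1\alpha\mathbb E\int_0^\varepsilon A_\theta\big(\alpha p(Y_p(s))\big)\,ds=1-\frac1\alpha\mathbb E\int_0^1A_\theta(\alpha p)\,d\bar H .\tag{9}$$

Since $d\bar H=(1-\alpha p)\mathbb 1_J\,dy$, this proves (a).

**Every rhythm raises the gain.** For $a<1$, put $x=a/(1-a)=A_\infty(a)$. In the variable $ae^{-a}$, the function $x$ is a power series with positive coefficients, and $A_\theta$ is a truncation of it. The ratio of their derivatives is therefore positive and strictly decreasing. Thus $A_\theta$ is a strictly increasing, strictly concave function of $x$.

Under the probability measure $d\bar H/\varepsilon$, the mean of $x=\alpha p/(1-\alpha p)$ is $(\alpha/\varepsilon)\int_Jp\le\alpha/\varepsilon$. Jensen's inequality gives $g_\theta(p)\ge\gamma_0$. Equality requires $\int_Jp=1$ and $p=1$ almost everywhere on $J$, that is, $p\equiv1$.

If the gain tends to $\gamma_0$, every limit $p$ is therefore uniform. Then $\mu_B\to1/L$ for all $L$, so $R_k^2=2\alpha^2|N^{-1}\sum_j(\zeta_k)_j|^2+o(1)\to0$. The converse is Theorem 2. This proves (b).

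**Optimality.** Part (a) gives the upper bound in (c). Conversely, take a random $p$ with $\mathbb E\,\mathcal I(p)\le K$. Replace it by the uniform density with a small probability $\eta$, rotate it uniformly, and draw the phases independently from it.

By convexity, the resulting $\rho_N$ satisfies $\mathcal I(\rho_N)\le NK$ for large $N$. The proof of (a) uses only this bound, so $\int G\rho_N\to(1-\eta)\mathbb E\,g_\theta(p)+\eta\gamma_0$. Now apply (1) and let $\eta\to0$. ∎

### G. Proof of Theorem 4

Sublevel sets of $\mathcal I$ are compact in the uniform norm on the circle. The laws with $\mathbb E\,\mathcal I(p)\le K$ therefore form a compact set. By the representation in (9), $g_\theta$ is continuous in this norm. It decreases to $g_\infty(p)=1-\int_Jp$, so

$$\lim_{\theta\to\infty}\Gamma_{\alpha,\theta}(K)=\sup\{\mathbb E\,g_\infty(p):\mathbb E\,\mathcal I(p)\le K\}.$$

Put $v=(1-\alpha p)/\varepsilon$. This function has mean 1 and determines $J$.

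**Lemma 4.** *If $|J|=1-\gamma<1$, then $\int v'^2\ge c(\gamma)$. For each $\gamma\in(0,1)$, equality holds for a function with $J=[\gamma,1)$.*

*Proof.* First let $f(0)=f(1)=0$ and $\int_0^\gamma f=0$. Then $f'$ is orthogonal in $L^2[0,1]$ to $1$ and $(\gamma-y)_+$, while $\int_0^1f=\int_0^1(1-y)f'$. The component of $1-y$ orthogonal to these two functions is

$$r(y)=\frac12-y-\frac{3-2\gamma}{\gamma(4-3\gamma)}\Big((\gamma-y)_+-\frac{\gamma^2}2\Big),$$

and

$$\|r\|^2=\frac1{12}\Big(1-\frac{\gamma(3-2\gamma)^2}{4-3\gamma}\Big)=\frac1{c(\gamma)}.$$

Thus $(\int f)^2\le\int f'^2/c(\gamma)$. Now rescale to an arc of length $\ell$. If $f$ vanishes at both ends and has zero integral over an initial piece of length $\ell-k$, then

$$\Big(\int f\Big)^2\le\frac{k^3\ell}{3(\ell+3k)}\int f'^2.\tag{10}$$

Given $v$, let $f=v-\eta$ with $0<\eta<1$. Every point where $\int_0^yf$ equals its running maximum belongs to $J$. The other points form open arcs of total length at least $\gamma$. On each of them, $f$ has zero integral and vanishes at the left endpoint.

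Choose finitely many of these arcs, of total length $1-k\ge\gamma-\eta>0$, and cut the circle at their left endpoints. This gives pieces as in (10), with $\sum\ell_j=1$ and $\sum k_j=k$. The function $k\ell/(\ell+3k)$ is concave and homogeneous of degree one, hence superadditive. By Cauchy–Schwarz and $k_j\le k$,

$$(1-\eta)^2\le\sum_j\frac{k_j^3\ell_j}{3(\ell_j+3k_j)}\int v'^2\le\frac{k^3}{3(1+3k)}\int v'^2\le\frac{\int v'^2}{c(\gamma-\eta)}.$$

Letting $\eta\to0$ proves the inequality.

For equality, take $v(y)=c(\gamma)\int_0^yr$. On $[0,\gamma]$ it is a positive multiple of $y(3y-2\gamma)$, so $H<H(0)=H(\gamma)$ inside this interval. On $[\gamma,1]$ it is concave with $v(\gamma)>0=v(1)$. Hence $J=[\gamma,1)$. ∎

The function $c$ is increasing and convex. The ratio $c(\gamma)/\gamma$ is smallest where $9\gamma^2-16\gamma+4=0$, that is, at $\gamma_*$. Thus $\kappa$ is convex, increasing and at most $c$, and its inverse is concave.

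Fix $\beta<\infty$. By (8), uniformly on $\{\mathcal I(p)\le\beta\varepsilon^2\}$ as $\alpha\to1$,

$$\mathcal I(p)/\varepsilon^2=\int v'^2+o(1),\qquad g_\infty(p)=1-|J|+o(1).$$

On this set, Lemma 4 gives $g_\infty(p)\le\kappa^{-1}(\mathcal I(p)/\varepsilon^2)+o(1)$. If $\mathbb E\,\mathcal I(p)\le\kappa(\gamma)\varepsilon^2$, the complement has probability at most $\kappa(\gamma)/\beta$. Jensen's inequality and $\beta\to\infty$ give the upper bound $\gamma$.

For the lower bound, use $p=(1-\varepsilon v)/\alpha$ with the extremal $v$ for $\max(\gamma,\gamma_*)$. Mix it with the uniform density as stated, adjusting the probability by $o(1)$ to meet the cost constraint. ∎

### H. Proof of Theorem 5

A kick takes at most $2^m$ values, so $K\le m\log2/(hN)$. Part (a) follows from Theorem 1.

For (b), let $m'=\lfloor C\varepsilon^2N/2\rfloor$. Draw independent centered Gaussian vectors $\omega_1,\dots,\omega_{m'}$ with covariance $(h/m')I$, and keep them fixed. The controller stores signs $\sigma_j=\pm1$. Let $y$ be the present phases minus $\sum_j\sigma_j\omega_j$, rotated so that $y_N=0$. At each kick time it sets

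$$\sigma_j^{\rm new}=\operatorname{sign}(\omega_j\cdot\psi),\qquad\psi_i=\sin2\pi y_i,$$

and shifts the phases by $\sum_j(\sigma_j^{\rm new}-\sigma_j)\omega_j$.

This requires two neurons for each $j$, one for each direction of sign change, with weight vectors $\mp2(I-W)\omega_j$. Adding a multiple of $\mathbf 1$ makes all weights nonnegative without changing their effect on the state.

The kicks do not affect $y$, which therefore diffuses freely and becomes uniform. At time $t$ after a kick, the phases are $y+\sum_j\sigma_j\omega_j$ plus the new noise, with $y$ evaluated at the kick. Let $\rho_{N,t}$ be the law of this state, averaged over the $\omega_j$. By Proposition 1, the mean gain is $h^{-1}\int_0^h\int G\rho_{N,t}\,dt$. By (T1), $\mathcal I(\rho_{N,t})\le N/(2t)$.

Given $y$, the signs depend only on the components of the $\omega_j$ along $\hat\psi=\psi/|\psi|$. Hence

$$\sum_j\sigma_j\omega_j=\Big(\sum_j|\omega_j\cdot\hat\psi|\Big)\hat\psi+\sqrt h\,Z^\perp,$$

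where $Z^\perp$ is standard Gaussian on $\psi^\perp$. By the law of large numbers, the empirical phase distribution converges, up to rotation, to the density $p_t$ of

$$y+\varepsilon\sqrt{2Ch/\pi}\,\sin2\pi y+\sqrt{h+2t}\,Z \pmod 1,$$

with $y$ uniform and $Z$ standard normal. The proof of Theorem 3(a) gives $\int G\rho_{N,t}\to g_\theta(p_t)\ge g_\infty(p_t)$.

Expand the Gaussian kernel to first order in $\varepsilon$. Uniformly for $t\in[0,h]$ and bounded $y$, the function $H$ of $p_t$ satisfies

$$H(y)/\varepsilon=y+\sqrt{2Ch/\pi}\;e^{-2\pi^2(h+2t)}\sin2\pi y+O(\varepsilon).$$

Let $\eta=(1-\gamma)/4$. Choose first $C$ large and then $\varepsilon_0$ small, so that $H(y)<H(1/4)$ on $[1/4+\eta,\,5/4-\eta]$. This arc is disjoint from $J$, so $g_\infty(p_t)\ge1-2\eta-O(\varepsilon)\ge\gamma+\eta$, after reducing $\varepsilon_0$ if necessary.

By bounded convergence in $t$, the mean gain exceeds $\gamma$ for large $N$. Some fixed choice of the $\omega_j$ does at least as well as the mean. ∎
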